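# Multiple Indefinite Kernel Learning with Joint Sparsity and a Convex Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiple kernel expansions that use few training points and few kernels at the same time. It has been suggested that mixed norm regularization must become nonconvex to produce them. We construct a norm, depending on the target sparsity levels and rank, that does so. Under restricted curvature and smoothness conditions on the loss, and for a suitable regularization parameter, every solution of the penalized convex problem is sparse in both senses and has low rank. When the kernel values are independent Gaussians, this norm exactly recovers all jointly sparse low-rank coefficient matrices from a number of evaluations that is optimal among norms, up to a constant factor. In a classification example with such kernels, it approaches the Bayes error while every mixed norm, convex or not, remains at chance level. The improvement is statistical: under the planted biclique conjecture, no efficiently computable permutation-invariant family of norms has the same recovery guarantee.

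## 1. Introduction

A classifier built from $n$ training points and $\tau$ kernels is described by an $n\times\tau$ matrix of coefficients. In Multiple Kernel Learning (MKL) with Mercer kernels (Lanckriet et al., 2004; Bach et al., 2004), this matrix is very special. It is the product of a sparse vector of support vector weights and a sparse vector of kernel weights. It therefore has few nonzero rows, few nonzero columns, and rank one.

Kowalski et al. (2009) introduced Multiple Indefinite Kernel Learning (MIKL), which allows arbitrary kernels and penalizes the coefficient matrix by a mixed norm. Their Group-Lasso norms select either points or kernels. They remark that selecting both, as MKL does, would require exponents at most 1 and the loss of convexity.

Zeros alone are easy to obtain, since a row penalty plus a column penalty discards both rows and columns (Mairal et al., 2011). The difficulty is to benefit from the joint structure. An $s\times s$ block of rank one has about $2s$ parameters. Yet combinations of the usual norms need on the order of $\min(s^2,n)$ random measurements to recover a flat such block in an $n\times n$ matrix (Oymak et al., 2015). We show that this loss is not caused by convexity.

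Consider matrices with at most $s_1$ nonzero rows, at most $s_2$ nonzero columns and rank at most $s_3$, and put
$$d=s_3(s_1+s_2)+s_1\log\frac{en}{s_1}+s_2\log\frac{e\tau}{s_2}. \tag{1}$$
Our contributions are the following.

- We give a norm whose penalized solutions have $O(s_1)$ rows, $O(s_2)$ columns and rank $O(s_3)$, when the loss is well conditioned on such matrices and the regularization parameter is suitably chosen (Theorem 1).
- For Gaussian kernel values, this norm recovers all these matrices from $O(d)$ evaluations. No norm does so from $o(d)$ (Theorems 2 and 3).
- For the same kernels, with noisy labels and the squared hinge loss, it learns as soon as $n\gg d$. Mixed norms with any positive exponents need $n$ of order at least $s_1s_2$ times a logarithm (Theorems 4 and 5).

To our knowledge, earlier convex penalties came close to order $d$ for exact recovery from unstructured measurements only for rank-one matrices with nonzero entries of comparable magnitudes.

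Section 2 defines the norm and proves the sparsity theorem. Section 3 treats exact recovery, lower bounds and computation. Section 4 gives the classification example, and Section 5 relates the results to earlier work.

## 2. MIKL and Envelope Norms

### 2.1. Notational Conventions

The space $\mathbb R^{n\times\tau}$ carries the Frobenius inner product and norm $\|\cdot\|$. Following Kowalski et al. (2009), we write $|u|_+=\max(u,0)$ and
$$\|\alpha\|_{pq;1}=\Big[\sum_i\Big(\sum_t|\alpha_{it}|^p\Big)^{q/p}\Big]^{1/q},\qquad \|\alpha\|_{pq;2}=\|\alpha^\top\|_{pq;1}.$$
We call these mixed norms for all $p,q\in(0,\infty]$, although they are in general convex only when $p,q\ge1$.

The letter $G$ denotes a matrix of independent standard Gaussians. The Gaussian width of a set $B$ is $w(B)=\mathbb E\sup_{z\in B}\langle G,z\rangle$. Facts 1–4, which are standard, are stated in the appendix.

### 2.2. Setting

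Let $k_1,\dots,k_\tau$ be arbitrary real functions on $\mathcal X\times\mathcal X$, and let $(x_i,y_i)_{i\le n}$ be a sample with labels $\pm1$. A matrix $\alpha$ defines
$$f_\alpha(x)=\sum_{i,t}\alpha_{it}k_t(x_i,x)=\langle\alpha,\Phi(x)\rangle,\qquad \Phi(x)=(k_t(x_i,x))_{i,t}.$$
MIKL minimizes the sum of a penalty and the loss
$$L(\alpha)=\frac1n\sum_{j=1}^n|1-y_jf_\alpha(x_j)|_+^2. \tag{2}$$

Fix positive integers $s_1\le n$, $s_2\le\tau$ and $s_3\le\min(s_1,s_2)$. Let $\nu_1(\alpha)$, $\nu_2(\alpha)$ and $\nu_3(\alpha)$ be the number of nonzero rows, the number of nonzero columns and the rank. Define
$$\rho(\alpha)=\max_{j\le 3}\frac{\nu_j(\alpha)}{s_j},\qquad \Sigma_c=\{\alpha:\rho(\alpha)\le c\}.$$
The sets $\Sigma_c$ are closed and invariant under multiplication by scalars, and $\Sigma_c+\Sigma_{c'}\subseteq\Sigma_{c+c'}$. The choice $s_3=1$ gives the structure of MKL. The choice $s_3=\min(s_1,s_2)$ gives joint sparsity with no rank condition.

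Let $N_1=\|\cdot\|_{21;1}$, let $N_2=\|\cdot\|_{21;2}$, and let $N_3$ be the trace norm. Put
$$N=\sum_{j=1}^3\frac{N_j}{\sqrt{s_j}}.$$

**Definition 1** (Envelope norm)**.** For $c\ge1$,
$$\Omega_c(\alpha)=\min\Big\{\sum_lN(a_l):\ \alpha=\sum_la_l,\ a_l\in\Sigma_c\Big\},$$
where the sums are finite.

This is the gauge of the convex hull of $\Sigma_c\cap\{N\le1\}$, a compact symmetric set that spans the space. Hence $\Omega_c$ is a norm and the minimum is attained. We have $\Omega_c\ge N$, with equality on $\Sigma_c$. A matrix $Y$ lies in the dual unit ball of $\Omega_c$ exactly when
$$\langle Y,a\rangle\le N(a)\quad\text{for all }a\in\Sigma_c. \tag{3}$$

The convex problem that we study is
$$\min_{\alpha\in\mathbb R^{n\times\tau}}L(\alpha)+\lambda\Omega_c(\alpha). \tag{4}$$
Gradients will be measured in the restricted norm
$$\|Y\|_{(c)}=\max\{\langle Y,a\rangle:a\in\Sigma_c,\ \|a\|\le1\}.$$

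### 2.3. Sparsity Structure

The starting point is that each of the three norms can be decreased without increasing the other two.

**Lemma 1.** *For every matrix $a$ and $j\in\{1,2,3\}$, there is a matrix $g_j$ with $\|g_j\|^2=\nu_j(a)$ such that, for all small $t>0$,*
$$\rho(g_j)=\rho(a-tg_j)=\rho(a),\qquad N(a-tg_j)\le N(a)-t\,\frac{\nu_j(a)}{\sqrt{s_j}}.$$
*Moreover, if $a\in\Sigma_1$, then $N(a)-N(z)\le3\|a-z\|$ for every $z$.*

*Proof.* Let $g_1=Da$, where the nonnegative diagonal matrix $D$ normalizes the nonzero rows of $a$. Then $a-tg_1=(I-tD)a$. Both $g_1$ and $a-tg_1$ have the same support and rank as $a$. The norm $N_1$ decreases by $t\nu_1(a)$. Since $I-tD$ is a contraction acting on the left, neither the column norms nor the trace norm increase. The case $j=2$ follows by transposition.

For $j=3$, take a compact singular value decomposition $a=U\Delta V^\top$ and set $g_3=UV^\top$. Then
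$$a-tg_3=(I-tU\Delta^{-1}U^\top)\,a=a\,(I-tV\Delta^{-1}V^\top).$$
The first expression shows that no column norm increases, and the second that no row norm increases. The trace norm decreases by $t\nu_3(a)$. The matrices $a$, $g_3$ and $a-tg_3$ have the same row and column spaces, so their three counts agree.

In each case $N_j(z)\ge\langle g_j,z\rangle$ for all $z$, with equality at $z=a$. Thus $N_j(a)-N_j(z)\le\sqrt{\nu_j(a)}\,\|a-z\|$, which gives the last claim. □

**Lemma 2.** *If $F$ is differentiable and $a$ minimizes $F+N$ over $\Sigma_c$, then $\rho(a)\le\|\nabla F(a)\|_{(c)}^2$.*

*Proof.* Compare $a$ with $a-tg_j\in\Sigma_c$ and let $t\to0$. Since $g_j\in\Sigma_c$, we obtain
$$\frac{\nu_j(a)}{\sqrt{s_j}}\le-\langle\nabla F(a),g_j\rangle\le\|\nabla F(a)\|_{(c)}\sqrt{\nu_j(a)}$$
for each $j$. □

A sum of many sparse matrices is usually dense. The next proposition shows that this cannot happen on a face of the ball of $\Omega_c$ exposed by a matrix of small restricted norm.

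**Proposition 1.** *Let $Y$ satisfy (3) and $\|Y\|_{(c)}\le\kappa$, where $2\kappa^2\le c$. Then every $z$ with $\langle Y,z\rangle=\Omega_c(z)$ lies in $\Sigma_{\kappa^2}$.*

*Proof.* Let $T=\{a\in\Sigma_c:\langle Y,a\rangle=N(a)\}$. By (3), the elements of $T$ minimize $N-\langle Y,\cdot\rangle$ over $\Sigma_c$. Lemma 2 gives $T\subseteq\Sigma_{\kappa^2}$.

If $a,a'\in T$, then $a+a'\in\Sigma_{2\kappa^2}\subseteq\Sigma_c$. Hence
$$N(a+a')\ge\langle Y,a+a'\rangle=N(a)+N(a')\ge N(a+a'),$$
so $T$ is closed under addition.

Take an optimal decomposition $z=\sum_la_l$ in Definition 1. The numbers $N(a_l)-\langle Y,a_l\rangle$ are nonnegative and sum to zero. Every $a_l$ thus belongs to $T$, and so does $z$. □

### 2.4. A Deterministic Bound

**Theorem 1.** *Let $L\ge0$ be any convex differentiable function, and let $\alpha^\circ\in\Sigma_1$. Let $\mu,\beta>0$ and $R\in(0,\infty]$. Put $\kappa=1+4\beta/\mu$ and let $c\ge2\kappa^2$. Assume that, for all $h\in\Sigma_{2c+1}$,*
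$$L(\alpha^\circ+h)-L(\alpha^\circ)-\langle\nabla L(\alpha^\circ),h\rangle\ge\mu\|h\|\min(\|h\|,R), \tag{5}$$
$$\|\nabla L(\alpha^\circ+h)-\nabla L(\alpha^\circ)\|_{(2c)}\le\beta\|h\|. \tag{6}$$
*If $0<\lambda<\mu R/4$ and $\lambda\ge\|\nabla L(\alpha^\circ)\|_{(2c+1)}$, then every solution $\hat\alpha$ of (4) satisfies*
$$\hat\alpha\in\Sigma_{\kappa^2}\qquad\text{and}\qquad\|\hat\alpha-\alpha^\circ\|\le4\lambda/\mu.$$

*Proof.* We solve a nonconvex problem first, and then show that its solution also solves (4).

*Step 1: distance to $\alpha^\circ$.* Suppose that $\alpha\in\Sigma_{2c}$ and $L(\alpha)+\lambda N(\alpha)\le L(\alpha^\circ)+\lambda N(\alpha^\circ)$. Then $h=\alpha-\alpha^\circ$ lies in $\Sigma_{2c+1}$. By (5) and Lemma 1,
$$\mu\|h\|\min(\|h\|,R)\le-\langle\nabla L(\alpha^\circ),h\rangle+3\lambda\|h\|\le4\lambda\|h\|.$$
Since $4\lambda<\mu R$, this gives $\|h\|\le4\lambda/\mu$.

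*Step 2: the sparsity constraint is slack.* Let $\tilde\alpha$ minimize $L+\lambda N$ over the closed set $\Sigma_{2c}$, and put $Y=-\nabla L(\tilde\alpha)/\lambda$. Step 1 and (6) give
$$\|Y\|_{(2c)}\le1+4\beta/\mu=\kappa.$$
Lemma 2, with $F=L/\lambda$, then gives $\tilde\alpha\in\Sigma_{\kappa^2}\subseteq\Sigma_c$.

*Step 3: global optimality.* For $a\in\Sigma_c$ and $t>0$, the matrix $\tilde\alpha+ta$ lies in $\Sigma_{2c}$, and $N(\tilde\alpha+ta)\le N(\tilde\alpha)+tN(a)$. Comparing it with $\tilde\alpha$ and letting $t\to0$ proves (3). Comparing $\tilde\alpha$ with $(1\pm t)\tilde\alpha$ gives $\langle Y,\tilde\alpha\rangle=N(\tilde\alpha)=\Omega_c(\tilde\alpha)$. By convexity of $L$, every matrix $z$ therefore satisfies
$$L(z)+\lambda\Omega_c(z)\ge L(\tilde\alpha)+\lambda\Omega_c(\tilde\alpha)+\lambda\big(\Omega_c(z)-\langle Y,z\rangle\big).$$
The last term is nonnegative by (3). Thus $\tilde\alpha$ solves (4), and every solution $\hat\alpha$ has $\Omega_c(\hat\alpha)=\langle Y,\hat\alpha\rangle$.

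Proposition 1 now gives $\hat\alpha\in\Sigma_{\kappa^2}$. The norms $\Omega_c$ and $N$ agree at both $\hat\alpha$ and $\alpha^\circ$, so Step 1 applies to $\hat\alpha$. □

The hypotheses concern only directions that have all three structures at once. Nothing is required along a direction that is sparse but of high rank, or of low rank but dense. This is what allows the number of observations to be small.

## 3. Exact Recovery

### 3.1. Kernels with Gaussian Values

Let $\mathcal X=\{1,\dots,M\}\times\mathbb R^{M\times\tau}$. An input $x=(v,H)$ consists of a uniform tag $v$ and an independent standard Gaussian matrix $H$. Define
$$k_t\big((v,H),(v',H')\big)=H'_{vt}. \tag{7}$$
These kernels are neither symmetric nor bounded, both of which MIKL allows.

We condition throughout on the tags of $x_1,\dots,x_n$ and assume that they are distinct. This has probability at least $1-n^2/M$, and $M$ is arbitrary. The matrices $\Phi_j=\Phi(x_j)$, for the training inputs and for any further independent inputs, are then independent standard Gaussian matrices.

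Evaluating $f_\alpha$ at $m$ inputs therefore gives the usual Gaussian measurement operator
$$A\alpha=(\langle\Phi_j,\alpha\rangle)_{j\le m}.$$
In this section $m$ need not equal $n$. We say that a norm $\Psi$ *recovers* $\alpha$ if $\alpha$ is the unique minimizer of $\Psi$ on $\{z:Az=A\alpha\}$.

**Lemma 3.** *For $c\ge1$, we have $\mathbb E\|G\|_{(c)}\le2c\sqrt d$. Also $\mathbb E\|G\|_{(1)}\ge\sqrt d/C$ for an absolute constant $C$.*

*Proof.* Fix $\min(n,\lfloor cs_1\rfloor)$ rows and $\min(\tau,\lfloor cs_2\rfloor)$ columns. Consider the supremum of $\langle G,a\rangle$ over unit matrices on this block with rank at most $cs_3$. It is 1-Lipschitz in $G$, and it is at most $\sqrt{cs_3}$ times the operator norm of the block. Its mean is thus at most $c\sqrt{2s_3(s_1+s_2)}$.

The logarithm of the number of blocks is at most $cs_1\log(en/s_1)+cs_2\log(e\tau/s_2)$. Fact 1 gives the upper bound.

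For the lower bound, note that $\Sigma_1$ contains all matrices on a fixed $s_1\times s_3$ block and on a fixed $s_3\times s_2$ block. It also contains all $s_1$-sparse matrices supported on the first column, and all $s_2$-sparse matrices supported on the first row. The unit elements of these four families have squared widths at least constant multiples of
$$s_1s_3,\qquad s_2s_3,\qquad s_1\log(en/s_1),\qquad s_2\log(e\tau/s_2).$$
For the last two, split the column or row into $s_1$ or $s_2$ nearly equal parts, and select the entry of $G$ of largest magnitude in each part. □

By Lemma 3 and Fact 2, there is an absolute constant $C$ such that, if $m\ge Cc^2d$, then with probability at least $1-2e^{-d}$,
$$0.9\|h\|^2\le\frac{\|Ah\|^2}{m}\le1.1\|h\|^2\qquad\text{for all }h\in\Sigma_{2c+1}. \tag{8}$$

### 3.2. Recovery with the Envelope Norm

**Theorem 2.** *Let $c=250$, and let $A$ be any linear map satisfying (8). For the Gaussian operator, this holds with probability at least $1-2e^{-d}$ once $m\ge Cd$, with $C$ absolute. Then, for every $\alpha^\circ\in\Sigma_1$:*

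1. *If $b=A\alpha^\circ+\zeta$, $\lambda>0$ and $\lambda\ge\|A^*\zeta\|_{(501)}/m$, then every minimizer of $\|A\alpha-b\|^2/(2m)+\lambda\Omega_c(\alpha)$ lies in $\Sigma_{121}$ and within distance $9\lambda$ of $\alpha^\circ$.*
2. *The norm $\Omega_c$ recovers $\alpha^\circ$.*

*Proof.* By (8) and the Cauchy–Schwarz inequality, (5) and (6) hold with $\mu=0.45$, $\beta=1.1$ and $R=\infty$. Then $\kappa<11$ and $2\kappa^2<250$, so Theorem 1 gives the first claim.

For the second, take $\zeta=0$. Let $\alpha_\lambda$ be a penalized minimizer, and put
$$Y_\lambda=\frac{A^*A(\alpha^\circ-\alpha_\lambda)}{m\lambda}.$$
By optimality, $Y_\lambda$ satisfies (3) and $\langle Y_\lambda,\alpha_\lambda\rangle=\Omega_c(\alpha_\lambda)$. The first claim and (6) give $\|Y_\lambda\|_{(c)}\le11$.

The dual ball is compact, so $Y_\lambda$ converges to some $Y$ along a sequence $\lambda\to0$. This limit lies in the range of $A^*$ and satisfies (3). It also satisfies $\|Y\|_{(c)}\le11$ and $\langle Y,\alpha^\circ\rangle=\Omega_c(\alpha^\circ)$. If $Az=A\alpha^\circ$, then
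$$\Omega_c(z)\ge\langle Y,z\rangle=\langle Y,\alpha^\circ\rangle=\Omega_c(\alpha^\circ).$$
In case of equality, Proposition 1 gives $z\in\Sigma_{121}$. Applying (8) to $z-\alpha^\circ$ yields $z=\alpha^\circ$. □

### 3.3. Lower Bounds

For a norm $\Psi$ and a unit matrix $\alpha$, let
$$B(\Psi,\alpha)=\{z:\Psi(z)\le\Psi(\alpha),\ \|z\|\le1\}.$$

**Lemma 4.** *If $\Psi$ recovers $\alpha$ from $m$ Gaussian measurements with probability at least $1/2$, then $w(B(\Psi,\alpha))^2\le Cm$, with $C$ absolute.*

*Proof.* Suppose that the inequality fails for a sufficiently large $C$. By Fact 3, with probability at least $0.9$ the image of $B(\Psi,\alpha)$ under $A$ contains the ball of radius $5\sqrt m$. By Markov's inequality, $\|A\alpha\|\le4\sqrt m$ with probability at least $15/16$.

On both events, $Az=\frac54A\alpha$ for some $z\in B(\Psi,\alpha)$. Then $\frac45z$ is feasible and has smaller penalty than $\alpha$. Recovery thus fails with probability greater than $1/2$. □

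Let $\alpha^\flat$ equal $1/\sqrt{s_1s_2}$ on the upper left $s_1\times s_2$ block and zero elsewhere. It is a unit matrix of rank one in $\Sigma_1$.

**Theorem 3.** *There is an absolute constant $C$ for which the following hold with Gaussian measurements.*

1. *If a norm $\Psi$ recovers each element of $\Sigma_1$ with probability at least $1/2$, then $m\ge d/C$.*
2. *Let $n=\tau$ and $s_1=s_2=s$. Let the norm $\Psi$ be a nondecreasing function of finitely many mixed norms $\|\cdot\|_{pq;r}$, with $p,q\ge1$ and $r\in\{1,2\}$. If $\Psi$ recovers $\alpha^\flat$ with probability at least $1/2$, then $m\ge s^2\log(en/s)/C$.*

*Proof.* For the first claim, let $\alpha$ maximize $\Psi$ over the unit elements of $\Sigma_1$. Then $B(\Psi,\alpha)$ contains all these elements, and Lemmas 3 and 4 apply.

For the second, define $u$ by $\mathbb P(G_{11}\ge u)=s/(4n)$. Then $u^2$ is at least a constant multiple of $\log(en/s)$. Mark the entries with $G_{it}\ge u$. Keep a marked entry if its row and its column each contain fewer than $s$ other marks. By Markov's inequality, a marked entry is kept with probability at least $1/2$.

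Let $z$ equal $1/n$ on the kept entries and zero elsewhere. Each row and column of $z$ has at most $s$ nonzero entries. For $p,q\ge1$ and either $r$,
$$\|z\|_{pq;r}\le s^{1/p}n^{1/q-1}\le s^{1/p+1/q-1}=\|\alpha^\flat\|_{pq;r}.$$
Hence $z\in B(\Psi,\alpha^\flat)$. Finally,
$$\mathbb E\langle G,z\rangle\ge n^2\cdot\frac{s}{4n}\cdot\frac12\cdot\frac un=\frac{su}{8},$$
and Lemma 4 concludes the proof. □

In the setting of the second claim, no combination of convex mixed norms improves on the order $s^2\log(en/s)$ of the Lasso. The envelope norm needs order $s^2+s\log(en/s)$ without a rank condition, and order $s\log(en/s)$ in rank one.

### 3.4. Algorithms

The mixed norms of Kowalski et al. (2009) have inexpensive proximity operators. The same should not be expected of $\Omega_c$.

Fix $0<\gamma<1/2$ and let $s=\lfloor n^\gamma\rfloor$. Consider a uniform $n\times n$ sign matrix, with or without a random $s\times s$ submatrix reset to $+1$. The planted biclique conjecture asserts that no polynomial-time test distinguishes the two cases with vanishing error.

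Call a family of norms $\Psi_n$, normalized by $\Psi_n(\alpha^\flat)=1$, *efficiently computable* if it meets two conditions. First, $\Psi_n\le2^{\mathrm{poly}(n)}\|\cdot\|$. Second, $\Psi_n$ can be evaluated at rational matrices to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

**Proposition 2.** *Let $\tau=n$ and $s_1=s_2=s=\lfloor n^\gamma\rfloor$. Suppose that an efficiently computable family of norms, invariant under permutations of rows and of columns, recovers $\alpha^\flat$ with probability at least $1/2$ from $m=o(s^2)$ Gaussian measurements. Then the planted biclique conjecture is false.*

*Proof.* Put $B=B(\Psi_n,\alpha^\flat)$ and $V(W)=\max_{z\in B}\langle W,z\rangle$. If $W$ contains an $s\times s$ submatrix of ones, invariance gives $V(W)\ge s$.

If $W$ is a uniform sign matrix, Jensen's inequality and Lemma 4 give
$$\mathbb EV(W)\le\sqrt{\pi/2}\;w(B)=O(\sqrt m)=o(s).$$
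Since $V\ge0$, we have $V(W)\le s/4$ with probability $1-o(1)$. By Fact 4, $V(W)$ can be computed to within $s/4$ in polynomial time. This distinguishes the two cases. □

## 4. Bayes Error against Chance: an Example

We return to the squared hinge loss (2), with the kernels (7) and $m=n$. Fix a unit matrix $\alpha^*\in\Sigma_1$ and a noise level $\eta\in(0,1/2)$. Training and test labels are
$$y=\epsilon\,\mathrm{sign}f_{\alpha^*}(x),$$
where the signs $\epsilon$ are independent of everything else and equal $-1$ with probability $\eta$. The target is thus an expansion on the training points. Given their tags, the pairs $(\Phi_j,y_j)$ are independent and identically distributed.

The Bayes error is $\eta$. For $\alpha\ne0$, rotational invariance gives
$$\mathrm{err}(\alpha):=\mathbb P\big(yf_\alpha(x)\le0\big)=\eta+(1-2\eta)\frac{\angle(\alpha,\alpha^*)}{\pi}. \tag{9}$$

### 4.1. The Envelope Norm

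**Theorem 4.** *In this model, there are constants $c,C_1,C_2,C_3$, depending only on $\eta$, with the following property. Let $n\ge C_2d$ and $\lambda=C_1\sqrt{d/n}$. With probability at least $1-7e^{-d}$, every solution $\hat\alpha$ of (4) uses at most $cs_1$ training points and $cs_2$ kernels, has rank at most $cs_3$, and satisfies*
$$\mathrm{err}(\hat\alpha)\le\eta+C_3\sqrt{d/n}.$$

*Proof.* Write $\ell(u)=|1-u|_+^2$. For a standard Gaussian $g$, consider the convex function $\psi(\theta)=\mathbb E\,\ell(\theta\epsilon|g|)$. It has $\psi'(0)<0$, and it tends to infinity as $\theta\to+\infty$ because $\eta>0$. Hence $\psi'(\theta)=0$ for some $\theta>0$ depending only on $\eta$.

We apply Theorem 1 with
$$\alpha^\circ=\theta\alpha^*,\quad\mu=\eta/4,\quad\beta=3,\quad R=1,\quad c=2(1+48/\eta)^2.$$
Put $c'=2c+1$ and $\gamma_j=\langle\Phi_j,\alpha^*\rangle$. The margin of $\alpha^\circ$ on example $j$ is $\theta\epsilon_j|\gamma_j|$.

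*Smoothness.* For $C_2$ large, (8) holds with probability at least $1-2e^{-d}$. Since $\ell'$ is 2-Lipschitz, all $h,a\in\Sigma_{c'}$ then satisfy
$$\langle\nabla L(\alpha^\circ+h)-\nabla L(\alpha^\circ),a\rangle\le\frac2n\|Ah\|\|Aa\|\le3\|h\|\|a\|.$$
This proves (6).

*Curvature.* The remainder $\ell(u+v)-\ell(u)-\ell'(u)v$ is always nonnegative. If $u\le0$, it equals $v^2$ for $v\le1-u$ and is at least 1 otherwise. Examples with $\epsilon_j=-1$ have nonpositive margin. Thus, for $h=ta$ with $\|a\|=1$ and $0\le t\le1$, the left side of (5) is at least $t^2Z(a)$, where
$$Z(a)=\frac1n\sum_{j:\ \epsilon_j=-1}\min\big(\langle\Phi_j,a\rangle^2,1\big).$$

We have $\mathbb EZ(a)\ge\eta\,\mathbb P(|g|\ge1)\ge0.3\eta$. The function $\min(v^2,1)$ is 2-Lipschitz. Symmetrization, contraction and Lemma 3 give
$$\mathbb E\sup_{a\in\Sigma_{c'},\ \|a\|=1}\big(\mathbb EZ(a)-Z(a)\big)\le\frac{4\,\mathbb E\|G\|_{(c')}}{\sqrt n}\le8c'\sqrt{d/n}.$$
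By the bounded differences inequality, the supremum exceeds its mean by more than $\sqrt{d/(2n)}$ with probability at most $e^{-d}$. Outside this event, and for $C_2$ large, $Z(a)\ge\eta/4$ for all these $a$.

This proves (5) for $\|h\|\le1$. Its left side is convex in $h$ and vanishes at zero, so (5) also holds for $\|h\|>1$.

*Gradient.* We have $\nabla L(\alpha^\circ)=n^{-1}\sum_ju_j\Phi_j$, where
$$u_j=y_j\ell'(\theta\epsilon_j|\gamma_j|),\qquad|u_j|\le2(1+\theta|\gamma_j|).$$
Its component along $\alpha^*$ is $n^{-1}\sum_ju_j\gamma_j$. This is an average of independent subexponential variables with mean $\psi'(\theta)=0$. Since $d\le n$, Bernstein's inequality bounds it by $O(\sqrt{d/n})$ with probability at least $1-2e^{-d}$.

Let $P$ be the projection orthogonal to $\alpha^*$. Given $(\gamma_j,\epsilon_j)_j$, the remaining component has the law of $(\|u\|/n)PG$. Jensen's inequality gives $\mathbb E\|PG\|_{(c')}\le\mathbb E\|G\|_{(c')}$. By Fact 1 and Lemma 3, each of the bounds
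$$\|u\|=O(\sqrt n),\qquad\|PG\|_{(c')}\le(2c'+2)\sqrt d$$
fails with probability at most $e^{-d}$. Hence $\|\nabla L(\alpha^\circ)\|_{(c')}\le C_1\sqrt{d/n}$, where $C_1$ depends on $\eta$ but not on $C_2$.

*Conclusion.* Increase $C_2$ so that $4\lambda/\mu<\min(1,\theta)$. Theorem 1 gives $\hat\alpha\in\Sigma_c$ and $\|\hat\alpha-\theta\alpha^*\|\le4\lambda/\mu$. The angle in (9) is therefore at most $\arcsin(4\lambda/(\mu\theta))$, which proves the error bound. □

### 4.2. Mixed Norms

The weakness of mixed norms comes from their symmetries. Let $\Gamma_0$ be the group of sign changes of individual entries. Let $\Gamma_1$ also allow a separate permutation within each row, and let $\Gamma_2$ instead allow one within each column.

Every penalty that depends only on the magnitudes $|\alpha_{it}|$ is $\Gamma_0$-invariant. For all $p,q\in(0,\infty]$, the penalty $\|\cdot\|_{pq;r}$ is $\Gamma_r$-invariant. In particular, no choice of exponents lets $\|\cdot\|_{pq;1}$ detect whether two training points use the same kernels.

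A learner is a measurable map $\hat\alpha(\Phi_1,\dots,\Phi_n,y)$. It is *$\Gamma_r$-equivariant* if, almost surely,
$$\hat\alpha(Q\Phi_1,\dots,Q\Phi_n,y)=Q\,\hat\alpha(\Phi_1,\dots,\Phi_n,y)\qquad\text{for all }Q\in\Gamma_r.$$
Minimizing (2) plus a $\Gamma_r$-invariant penalty gives such a learner, provided that any ties between minimizers are broken equivariantly.

**Theorem 5.** *In the same model, let $\alpha^*=\alpha^\flat$. Put $b_0=1$, $b_1=\lfloor\tau/s_2\rfloor$ and $b_2=\lfloor n/s_1\rfloor$. For $r\in\{0,1,2\}$ and any family $\mathcal L$ of at most $2^n$ learners that are $\Gamma_r$-equivariant,*
$$\mathbb E\min_{\hat\alpha\in\mathcal L}\mathrm{err}(\hat\alpha)\ge\frac12-3\sqrt{\frac{n}{s_1s_2\log(eb_r)}}.$$

The minimum allows $\lambda$, $p$ and $q$ to be tuned over an exponentially large grid, even using the true error.

*Proof.* Let $\chi$ be the largest absolute cosine between the target and an output of a learner in $\mathcal L$, counting zero outputs as cosine zero. By (9), the smallest error is at least $1/2-\chi/2$. By equivariance and invariance of the Gaussian law, the distribution of $\chi$ is unchanged when the target is replaced by $Q\alpha^\flat$, for any $Q\in\Gamma_r$.

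Write $b=b_r$ and $\omega=\log(eb)$. Choose $s_1s_2$ disjoint sets of $b$ entries as follows:

- for $r=0$, the individual entries in the support of $\alpha^\flat$;
- for $r=1$, $s_2$ sets in each of the first $s_1$ rows;
- for $r=2$, $s_1$ sets in each of the first $s_2$ columns.

Independently in each set, choose a uniform entry and give it a uniform sign. Let $\xi$ be the resulting matrix. Then $\xi/\sqrt{s_1s_2}$ lies in the orbit of $\alpha^\flat$. We may therefore take it as the target, independently of the $\Phi_j$.

We first check that
$$1+\frac{\cosh u-1}{b}\le e^{2u^2/\omega}\qquad\text{for all }u\in\mathbb R. \tag{10}$$
If $|u|\ge\omega/2$, the left side is at most $e^{|u|}\le e^{2u^2/\omega}$. Otherwise,
$$\frac{\cosh u-1}{b}\le\frac{u^2}{2}e^{\omega/2}e^{1-\omega}\le\frac{u^2}{\omega},$$
where the last step uses $e^{\omega/2-1}\ge\omega/2$.

Fix a unit matrix $v$. Let $E$ be one of the chosen sets, and let $v_E$ be the restriction of $v$ to $E$. The power series of $\cosh$ and (10) give
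$$\frac1b\sum_{e\in E}\cosh(tv_e)\le1+\frac{\cosh(t\|v_E\|)-1}{b}\le e^{2t^2\|v_E\|^2/\omega}.$$
Multiplying over the sets yields $\mathbb E\,e^{t\langle v,\xi\rangle}\le e^{2t^2/\omega}$.

Now condition on $\Phi_1,\dots,\Phi_n$. There are $2^n$ label vectors and at most $2^n$ learners. All normalized outputs and their negatives thus lie in a set of at most $2^{2n+1}$ unit matrices that does not depend on $\xi$. By Fact 1,
$$\mathbb E\chi\le\sqrt{\frac{8(2n+1)\log2}{s_1s_2\,\omega}}\le6\sqrt{\frac{n}{s_1s_2\,\omega}}.\qquad\square$$

To compare Theorems 4 and 5, take $s_1=s_2=s$, $\tau=s^2$ and $\alpha^*=\alpha^\flat$, and let $s\to\infty$.

- **The structure of MKL.** Let $s_3=1$ and $n=\lceil s^{3/2}\rceil$. Then $d=O(s\log s)$, so the error of the envelope norm tends to $\eta$ in probability. Every penalty depending only on the magnitudes of the coefficients has expected error at least $1/2-o(1)$. This includes all sums of mixed norms, convex or not.
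- **Joint sparsity alone.** Let $s_3=s$ and $n=\lceil s^2\sqrt{\log s}\rceil$. Then $d=O(s^2)$, and the error of the envelope norm again tends to $\eta$. Since $b_1,b_2\ge s$, every single mixed norm has expected error at least $1/2-o(1)$, including those with $p,q<1$.

## 5. Discussion

The statistical theory of sparse MKL (Koltchinskii & Yuan, 2010; Suzuki & Sugiyama, 2013) concerns the selection of Mercer kernels. The closest work on selecting rows and columns together comes from signal recovery. Oymak et al. (2015) proved that combining norms for individual structures is, in order of magnitude, no better than using the best one. They showed that nonconvex programs avoid this loss, and asked about new convex penalties built for the joint structure. Mu et al. (2014) and Kliesch et al. (2019) give related lower bounds. These results apply to $N$. The norm $\Omega_c$ escapes them because it can be much larger than $N$ away from $\Sigma_c$.

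The envelope norm is an atomic norm in the sense of Chandrasekaran et al. (2012). Its nearest predecessor is the sparse trace norm of Richard et al. (2014), whose atoms are sparse rank-one matrices of unit Frobenius norm. That norm is also hard to compute. Their bound is nearly optimal for a fixed atom whose nonzero entries have comparable magnitudes, and it deteriorates as the smallest entry decreases. Theorem 2 is uniform over $\Sigma_1$, allows every rank, and imposes no condition on magnitudes.

The normalization of the atoms matters. With Frobenius normalization and $s_1,s_2\ge2$, every subgradient at $e_1e_1^\top$ vanishes on the other entries of the first row and first column. Almost surely, such a subgradient can lie in the range of $A^*$ only if $m\ge n+\tau-1$. The convex hull of the Frobenius-normalized atoms does allow *approximate* estimation when $m\gg d$, by the mean width bounds of Plan and Vershynin (2013). The new features of Theorems 2 and 4 are exact recovery and jointly sparse solutions of a convex problem.

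Other approaches use nonconvex algorithms under conditions on the signal (Lee et al., 2018), or convex programs with specially nested measurements (Bahmani & Romberg, 2016). Foucart et al. (2020) discuss these alternatives.

Several ingredients of our proofs have precedents. Condition (5) is a form of restricted strong convexity (Negahban et al., 2012). Lemma 2 extends the usual count of active Lasso variables from the optimality conditions (Bickel et al., 2009). Step 3 of Theorem 1 resembles the argument that a matrix factorization with an unused factor is globally optimal (Bach et al., 2008). Lower bounds from invariance appear in Ng (2004), and planted clique reductions for sparse estimation in Berthet and Rigollet (2013).

## 6. Conclusion and Further Work

A convex penalty can select training points and kernels jointly. For Gaussian kernel values, it reaches the best order of sample size that any norm can reach for exact recovery. Lowering the exponents of a mixed norm does not give the same benefit, since it leaves the symmetries of the penalty unchanged.

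Three questions remain open. The norm $\Omega_c$ depends on $(s_1,s_2,s_3)$, and we do not know whether one norm can be optimal at all levels. Our constants are large, and we bound the size of the selected support without identifying it exactly. Finally, Proposition 2 concerns square matrices with $s\ll\sqrt n$, so it leaves room for tractable relaxations in other regimes.

## Appendix

Fact 1 and the symmetrization, contraction, bounded differences and Bernstein inequalities can be found in Boucheron et al. (2013) and Vershynin (2018).

**Fact 1** (Gaussian concentration and maxima)**.** *If $F$ is 1-Lipschitz, then $\mathbb E\,e^{t(F(G)-\mathbb EF(G))}\le e^{t^2/2}$. If $Z_1,\dots,Z_K$ satisfy $\mathbb E\,e^{tZ_i}\le e^{\sigma^2t^2/2}$ for all $t>0$, then $\mathbb E\max_iZ_i\le\sigma\sqrt{2\log K}$. The expected operator norm of an $a\times b$ standard Gaussian matrix is at most $\sqrt a+\sqrt b$.*

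**Fact 2** (Gordon, 1988)**.** *Let $T$ be a subset of the unit sphere, and let $A$ be a standard Gaussian operator into $\mathbb R^m$. For $t>0$, with probability at least $1-2e^{-t^2/2}$,*
$$\sup_{h\in T}\big|\|Ah\|-\sqrt m\big|\le w(T)+t+1.$$

**Fact 3** (Dvoretzky–Milman theorem; Vershynin, 2018, Chapter 11)**.** *There is an absolute constant $C$ with the following property. Let $B$ be a symmetric convex body in the Euclidean unit ball with $w(B)^2\ge Cm$, and let $A$ be as in Fact 2. With probability at least $0.9$, $A(B)$ contains the centered ball of radius $w(B)/2$.*

**Fact 4** (Grötschel et al., 1988, Chapter 4)**.** *Let a convex body lie between centered balls of known radii $\delta$ and $1$, and be given by a weak membership oracle. The maximum of a rational linear function over it can be approximated within $\varepsilon$ in oracle time polynomial in the dimension, the input length and $\log(1/(\delta\varepsilon))$.*
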